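\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\ave}{\operatorname*{ave}}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{On Autoregression with a Root near One and a Fixed Fraction of Arbitrary Outliers: Consistent and Asymptotically Minimax Estimation of the Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

An AR($p$) series is observed at $n$ points. A fixed fraction $\gamma<1/2$ of the observations is replaced by outliers whose positions and values may depend on the whole series. For independent data this rules out consistent estimation of the scale. We show that a root at or near one changes the answer.

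Let one characteristic root lie in $[1-1/m,1]$, where $m=m_n\le n$ is given and $m\to\infty$. Let the other roots stay in a fixed disc of radius less than one, and let the innovations have a bounded third moment. Suppose that the long-run scale $\sigma$ (for $p=1$, the standard deviation of the innovations) lies in a known compact interval. Then $\sigma$ can be estimated consistently, and the minimax error of $\ln\sigma$, in probability, is
$$
\frac{1+o(1)}{2\kappa\ln m}\,\ln\frac1{1-2\gamma}.
$$
The universal constant $\kappa\in(0,0.7)$ comes from a coupling theorem. Two Gaussian random walks of length $n$ whose scales have ratio $\exp(u/\ln n)$ can be made to coincide for an asymptotic fraction $e^{-\kappa u}$ of the time, and no more.

For a random walk whose innovations have a density and a finite third moment, every consistently estimable functional of the innovation law is a function of its variance. In particular, normality has no consistent test in this model.

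{\bf Key words:} autoregression, unit root, outliers, adversarial contamination, innovation variance, normality, minimax estimation, coupling.

{\bf 2010 Mathematics Subject Classification:} Primary 62M10; secondary 62G35, 62C20, 60G50.

\section{Introduction}

Let a time series satisfy the AR($p$) equation
\begin{equation}\label{ar}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t .
\end{equation}
The innovations $\e_t$ are independent and identically distributed (i.i.d.), with distribution function $G$, mean zero and variance $\theta^2>0$. The coefficients, $\nu$ and $G$ are unknown. The recorded values are
\begin{equation}\label{cont}
y_t=v_t+z_t\xi_t,\quad t=1,\dots,n,\qquad z_t\in\{0,1\},\quad \sum_{t=1}^nz_t\le\gamma n .
\end{equation}
Nothing else is assumed about $\{z_t\}$ and $\{\xi_t\}$. They may depend on each other and on all of $\{v_t\}$. We call such a $y$ a \emph{$\gamma$-contamination} of $v$. This is the general replacement scheme of Martin and Yohai \cite{MY} with a bound on the number of replacements, also known as adversarial contamination.

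Boldin \cite{B1,B2} tested the hypothesis
$$
\bm H_\Phi\colon\ G\in\{\Phi(x/\theta),\ \theta>0\}
$$
for stationary $\{v_t\}$ and i.i.d.\ outliers of intensity $O(n^{-1/2})$. His alternatives were mixtures
\begin{equation}\label{mix}
G(x)=(1-\rho)\Phi(x/\theta_0)+\rho H(x)
\end{equation}
with $\rho=O(n^{-1/2})$. He showed that a small intensity changes the limiting level and power only a little, whatever the law of the outliers. We ask what can still be learned about $G$, its scale and its shape, when the fraction of outliers does not vanish and they are allowed to imitate the series.

For independent normal data the answer is negative: an error of order $\gamma$ in the scale cannot be avoided, see \cite{CGR}. For stationary autoregression, the theory of \cite{Ku,MY} likewise describes a bias of first order in $\gamma$. The variance can be estimated consistently, at a logarithmic rate, when the outliers keep their Gaussian noise \cite{KG}, but \eqref{cont} gives no such protection. For unit roots, \cite{FH} studies the damage that additive outliers do to standard tests. The work on adversarial outliers in linear dynamics that we know concerns the coefficients \cite{BJKK,RT} or the filtering of the path \cite{CKMY}.

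We prove that a root at or near one makes the scale consistently estimable for every $\gamma<1/2$, and we find the minimax error with its exact constant. The assumptions are Conditions (i)--(iii) below: one real root within $1/m$ of one, the other roots stable, a bounded third moment, and a scale in a known compact interval. The shape of $G$ behaves differently. For a random walk with absolutely continuous innovations having three moments, no functional other than a function of the variance can be recovered. Even a fixed mixture \eqref{mix} with small $\rho$ can be made to look normal.

The reason is that such a series shows its variance at about $\log_2m$ different time scales. To change the apparent scale by a factor $e^\delta$, one has to alter a fraction of order $\delta$ of the observations at each of them. The shape of $G$ fades at large time scales by the central limit theorem, so the cost of changing it is summable. The main difficulty is to show that one set of outliers cannot serve many time scales at once. We do this by an induction on the number of scales, which alternates a pathwise inequality with Kantorovich duality.

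Several tools are classical: a transport distance of Ornstein's type \cite{Or}, dyadic coupling as in \cite{KMT}, and the passage from a modulus of continuity to minimax bias as in \cite{DL}. We do not evaluate $\kappa$, and our estimator is not designed for computation. Multiple unit roots and other roots on the unit circle are not treated.

Section 2 contains the statements and the proofs. The principal results are Theorems \ref{T1}--\ref{T3}.

\section{Main results}

Fix $\Lambda\ge2$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $p$ and $\Lambda$. We write $S=(S_0,S_1,\dots)$, $S_0=0$, for the walk with standard normal steps, $\varphi$ for the standard normal density, and TV for the total variation distance. Four standard facts will be used.

{\bf (F1)} If $Z$ is a centred Gaussian vector in $\mathbb R^k$ and $\delta>0$, the TV distance between $Z$ and $e^\delta Z$ is at most $\frac\delta2\E|\chi_k^2-k|\le\delta\sqrt k$. For $k=1$ the first bound equals $2\varphi(1)\delta$. This follows by differentiating the density in $\delta$.

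{\bf (F2)} For two laws $P,Q$ of a pair $(X,Y)$, the $P$-mean of the TV distance between the conditional laws of $Y$ given $X$ is at most $2\,\mathrm{TV}(P,Q)$.

{\bf (F3)} A sum of $\ell$ i.i.d.\ variables $X_i$ with mean zero and variance one can be coupled with an $N(0,\ell)$ variable so that the mean absolute difference is at most $\E|X_1|^3$, see \cite{Go}.

{\bf (F4)} If two series are coupled, they have $\gamma$-contaminations that coincide whenever the series differ in at most $2\lfloor\gamma n\rfloor$ places. Indeed, each series can be altered in half of these places.

\subsection{Coincidences of two Gaussian walks}

Let $K=2^L$, $L\ge1$. For $x,x'\in\mathbb R^{\{0,\dots,K\}}$ put
$$
\br(x)_i=x_i-x_0-\frac iK(x_K-x_0),\qquad
d(x,x')=\frac1K\#\{i<K:(x_i,x_{i+1})\ne(x'_i,x'_{i+1})\}.
$$
Thus $d$ is the fraction of edges on which the two paths differ. It is a lower semicontinuous metric, and it does not change when both paths are multiplied by the same positive number. Let $B^L=\br(S_0,\dots,S_K)$. For $\delta>0$ define
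$$
V(L,\delta)=\min\E\,d(X,X'),\qquad w(L,\delta)=\frac{V(L,\delta)}{\delta L},
$$
where the minimum is over all couplings of $X\sim B^L$ and $X'\sim e^\delta B^L$. The same minimum is obtained for $\sigma B^L$ and $\sigma'B^L$ whenever $|\ln(\sigma/\sigma')|=\delta$.

We shall often couple two random paths with common endpoints \emph{by bisection}. Go through the dyadic intervals $I\subset[0,K]$ of length $|I|\ge2$ in order of decreasing length. Draw the two values at the midpoint of $I$ from their conditional laws, using a maximal coupling if the paths agree at both ends of $I$. Let $p_I$ be the probability that they agree at the ends and differ at the midpoint. Every edge counted by $d$ lies in an interval where this has happened. Hence
\begin{equation}\label{bis}
\E\,d\le\sum_I\frac{|I|}K\,p_I .
\end{equation}

\begin{Lem}\label{L1}
For all $L,L'\ge1$ and $\delta,\delta_0>0$,
\begin{gather}
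c\min(\delta,1)\le V(L,\delta)\le2\varphi(1)\delta L\le\delta L,\label{crude}\\
w(L,\delta_0)\le w(L,\delta)+\delta/\delta_0,\label{amp}\\
1-V(L+L',\delta)\ge(1-V(L,\delta))(1-V(L',\delta)).\label{mult}
\end{gather}
\end{Lem}

\begin{proof}
The upper bound in \eqref{crude} follows from \eqref{bis} and (F1). For the lower bound, compare the means of $K^{-1}\#\{i:|x_{i+1}-x_i|\le1\}$. This function is 1-Lipschitz for $d$, and the increments of $B^L$ have law $N(0,1-1/K)$.

By scale invariance and the triangle inequality, $V(L,\cdot)$ is subadditive. Dividing $\delta_0$ by $\delta$ with remainder gives $V(L,\delta_0)\le(\delta_0/\delta)V(L,\delta)+\delta L$, which is \eqref{amp}.

At the multiples of $2^{L'}$, the bridge $B^{L+L'}$ is a copy of $2^{L'/2}B^L$. Between them it is the linear interpolation plus independent copies of $B^{L'}$. Couple all these bridges optimally and independently. A short edge then agrees if it agrees in its own bridge and the long edge containing it agrees. This gives \eqref{mult}.
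\end{proof}

Kantorovich duality \cite[Theorem 1.3]{Vi} states that, for a nonnegative lower semicontinuous cost $d$, the least mean cost equals $\sup(\E f_1(X)-\E f_2(X'))$ over bounded continuous $f_1,f_2$ with $f_1(x)-f_2(x')\le d(x,x')$. The function $f(x)=\inf_{x'}(f_2(x')+d(x,x'))$ lies between $f_1$ and $f_2$ and is 1-Lipschitz for $d$. It is Borel, being a minimum, over the sets of changed coordinates, of upper semicontinuous functions. Since $d\le1$, we obtain
\begin{equation}\label{dual}
V(L,|\ln(\sigma/\sigma')|)=\sup_f\,\{\E f(\sigma B^L)-\E f(\sigma'B^L)\},
\end{equation}
where $f$ runs over the Borel functions on bridges that take values in $[0,1]$ and are 1-Lipschitz for $d$. The next lemma makes such a function insensitive to small errors.

\begin{Lem}\label{L2}
Let $\sigma\ne\sigma'$ lie in $[1/\Lambda,\Lambda]$, let $\delta=|\ln(\sigma/\sigma')|$, and let $0<\tau\le1$. There is a function $g\colon\mathbb R^{\{0,\dots,K\}}\to[0,1]$, unchanged by the addition of linear sequences $(a+bi)_i$, such that
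\begin{gather}
\E g(\sigma S)-\E g(\sigma'S)\ge V(L,\delta)-C\tau,\label{gap}\\
|\E g(\sigma_1S)-\E g(\sigma_2S)|\le L|\ln(\sigma_1/\sigma_2)|+C\tau\quad\text{for }\sigma_1,\sigma_2\in[1/\Lambda,\Lambda],\label{cty}\\
|g(x)-g(x')|\le q_0^*+q_K^*+\frac1K\sum_{i<K}\min(1,q_i+q_{i+1}).\label{lip}
\end{gather}
Here $q_i=\min(1,|x_i-x_i'|/\tau)$ and $q_i^*=\min(1,|x_i-x_i'|/(\tau\sqrt K))$.
\end{Lem}

\begin{proof}
Take $f$ within $\tau$ of the supremum in \eqref{dual}. Let $Z$ have independent $N(0,\tau_i^2)$ coordinates, where $\tau_0=\tau_K=\tau\sqrt K$ and $\tau_i=\tau$ otherwise. Put $g(x)=\E f(\br(x+Z))$.

Couple $x+Z$ and $x'+Z'$ maximally in each coordinate. The endpoints agree except with probability at most $q_0^*+q_K^*$. When they agree, the two values of $f$ differ by at most $d(x+Z,x'+Z')$. This proves \eqref{lip}.

Both \eqref{gap} and \eqref{cty} follow from \eqref{dual} and \eqref{crude} once we know that
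$$
|\E g(\sigma_1S)-\E f(\sigma_1B^L)|\le C\tau,\qquad\sigma_1\in[1/\Lambda,\Lambda].
$$
To see this, couple $Y=\sigma_1S+Z$ by bisection with the path $Y'$ equal to the linear interpolation of $Y_0,Y_K$ plus an independent $\sigma_1B^L$. At each step condition also on the values of $Z$ at the points already drawn. Suppose that the paths agree at the ends of $I=[i,j]$. The two midpoint laws are then normal, with variances $\sigma_1^2|I|/4+\tau^2$ and $\sigma_1^2|I|/4$, and their means differ by $(Z_i+Z_j)/2$. So $p_I\le C(\tau_i+\tau_j)|I|^{-1/2}$. At most two intervals of each length contain $0$ or $K$. By \eqref{bis},
$$
\E\,d(\br Y,\br Y')\le C\tau\sum_{l=1}^L\bigl(2^{-l/2}+2^{(l-L)/2}\bigr)\le C\tau.\qedhere
$$
\end{proof}

We now apply $g$ at many time scales. Let $s\ge1$ be an integer and take $\tau=2^{-s/4}$. Let $\cK$ be a finite set of integers $k\ge s$, put $J'=\max\cK+L+s$, and let $N$ be a multiple of $2^{J'}$. For $j\le J'$ split $\{1,\dots,N\}$ into consecutive \emph{$j$-blocks} of $2^j$ points. For $x\in\mathbb R^N$ and $k\in\cK$ define
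\begin{align*}
O_j(x)&=2^{-j/2}\ave_{j\text{-blocks }I}\bigl(\max_Ix-\min_Ix\bigr),\\
g_{k,t}(x)&=g\bigl(2^{-k/2}(x_{t+i2^k})_{i=0}^K\bigr),\\
R_k(x,\sigma)&=\ave_{(k+L+s)\text{-blocks }I}\ \Bigl|\frac1{|I|}\sum_{t:\ t,\,t+2^{k+L}\in I}g_{k,t}(x)-\E g(\sigma S)\Bigr|,
\end{align*}
where $\ave$ is the arithmetic mean. The following inequality holds for every pair of paths, so it applies to every coupling.

\begin{Lem}\label{L3}
Let $\sigma,\sigma',\delta,g$ be as in Lemma \ref{L2}. For all $x,x'\in\mathbb R^N$,
$$
\frac1N\#\{t:x_t=x'_t\}\le e^{-A}+\sum_{k\in\cK}e_k,\qquad A=\frac{|\cK|\,V(L,\delta)}{L+8s},
$$
where
$$
e_k=R_k(x,\sigma)+R_k(x',\sigma')+C\tau\bigl(1+O_{k-s}(x-x')+O_{k+L-s}(x-x')\bigr).
$$
\end{Lem}

\begin{proof}
Put $D=x-x'$. Let $U_j$ be the union of the $j$-blocks that contain a zero of $D$, and let $a_j=|U_j|/N$. The sets $U_j$ increase with $j$. We have to bound $a_0$, and we may assume $a_0>0$.

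Fix $k\in\cK$ and write $h=2^k$, $l=k+L+s$,
$$
Q_t=\min\Bigl(1,\frac{|D_t|}{\tau2^{k/2}}\Bigr),\qquad Q^*_t=\min\Bigl(1,\frac{|D_t|}{\tau2^{(k+L)/2}}\Bigr).
$$
Sum $g_{k,t}(x)-g_{k,t}(x')$ over the windows lying inside the $l$-blocks of $U_l$. By \eqref{gap} and \eqref{lip},
\begin{multline}\label{step}
a_lV(L,\delta)-C\tau-R_k(x,\sigma)-R_k(x',\sigma')\\
\le\frac2N\sum_{t\in U_l}Q_t^*+\frac1N\sum_{t,\,t+h\in U_l}\min(1,Q_t+Q_{t+h}).
\end{multline}
For $t\in U_j$, the value $|D_t|$ is at most the range of $D$ on the $j$-block of $t$. Since $2^{-s/2}=\tau^2$,
$$
\frac1N\sum_{t\in U_{k+L-s}}Q^*_t\le\tau O_{k+L-s}(D),\qquad
\frac1N\sum_{t\in U_{k-s}}Q_t\le\tau O_{k-s}(D).
$$
Bound all remaining terms in \eqref{step} by one. In the first sum there are $N(a_l-a_{k+L-s})$ of them. In the second sum at most $N(a_l-a_{k-s})$ have $t\notin U_{k-s}$. The others have $t\in U_{k-s}$ and $t+h\notin U_{k-s}$. For these, either $t$ and $t+h$ lie in different $(k+s)$-blocks, which happens for at most $2^{-s}N$ values of $t$, or $t+h\in U_{k+s}\setminus U_{k-s}$. Therefore
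$$
a_lV(L,\delta)\le(a_l-a_{k-s})+(a_{k+s}-a_{k-s})+2(a_l-a_{k+L-s})+e_k .
$$

Divide by $a_l$, use $(a_j-a_i)/a_l\le\ln(a_j/a_i)$ for $i\le j\le l$, and sum over $k\in\cK$. Each increment $\ln(a_{j+1}/a_j)$ is counted at most $(L+2s)+2s+4s$ times. Hence
$$
|\cK|V(L,\delta)\le(L+8s)\ln\frac1{a_0}+\frac1{a_0}\sum_ke_k .
$$
It follows that $a_0\ln(a_0e^A)\le\sum_ke_k$. Finally, $a_0\ln(a_0e^A)\ge a_0-e^{-A}$.
\end{proof}

For $x=\sigma S$ with $\sigma\in[1/\Lambda,\Lambda]$ we have
\begin{equation}\label{mom}
\E O_j(x)\le C,\qquad\E R_k(x,\sigma)\le C2^{-s/2}\le C\tau .
\end{equation}
The first bound is Doob's inequality. For the second, note that the variables $g_{k,t}(x)\in[0,1]$ have mean $\E g(\sigma S)$ and are independent at distance $2^{k+L}$ or more. The sum over a block omits a fraction $2^{-s}$ of its points. The bounds \eqref{mom} also hold for $x=\sigma B^J$ when $N\le2^J$, because the bridge differs from the walk by a linear sequence whose slope has mean absolute value $O(2^{-J/2})$.

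Apply Lemma \ref{L3} with $N=2^J$ to an optimal coupling of $B^J$ and $e^\delta B^J$. Since $1-d\le a_0$, we get
\begin{equation}\label{rec}
1-V(J,\delta)\le e^{-A}+CJ\tau\qquad(J'\le J,\ \delta\le\ln2).
\end{equation}

\begin{Lem}\label{L4}
The sequence $w_L=w(L,L^{-2})$ has a limit $\kappa_0\in(0,2\varphi(1)]$.
\end{Lem}

\begin{proof}
Let $L$ be large and $L^2\le J\le L^4$. In \eqref{rec} take $\delta=J^{-2}$, $s=\lceil40\log_2J\rceil$ and $\cK=\{s,\dots,J-L-s\}$. Then $\tau\le J^{-10}$, and $A\le1/J$ by \eqref{crude}. Hence
$$
w_J=JV(J,\delta)\ge JA-\frac CJ=\frac{|\cK|}J\cdot\frac L{L+8s}\,w(L,\delta)-\frac CJ .
$$
By \eqref{amp}, $w(L,\delta)\ge w_L-L^{-2}$. Thus
\begin{equation}\label{ind}
w_J\ge\Bigl(1-\frac{C\ln L}L\Bigr)w_L-\frac C{L^2}.
\end{equation}
Any $J\ge L^2$ can be reached by such steps along $L,L^2,L^4,L^8,\dots$, with a last step to $J$. The sums of the losses are dominated by their first terms. So \eqref{ind} holds, with a larger $C$, for all $J\ge L^2$. It follows that $\liminf w_J\ge\limsup w_L$, and the limit exists. By \eqref{crude}, $c/L\le w_L\le2\varphi(1)$. The right side of \eqref{ind} is therefore positive for a sufficiently large fixed $L$, and $\kappa_0>0$.
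\end{proof}

Put
$$
\kappa=\kappa_0/\ln2,\qquad 0<\kappa<0.7 .
$$
From now on, for large $J$ and a sample of size $n\ge2^J$, we use Lemma \ref{L3} with
\begin{equation}\label{std}
L=\lfloor J^{1/4}\rfloor,\qquad s=\lceil40\log_2J\rceil,\qquad\cK=\mathbb Z\cap[\sqrt J,\,J-\sqrt J].
\end{equation}
We take for $N$ the largest multiple of $2^{J'}$ not exceeding $n$. Then $N/n\to1$ and $\tau\le J^{-10}$. Also, uniformly in $\delta>0$,
\begin{equation}\label{A}
A\ge\min\{(\kappa_0-o(1))\delta J,\ cJ^{1/8}\},\qquad J\to\infty .
\end{equation}
Indeed, $A=(1+o(1))JV(L,\delta)/L$. For $\delta\le L^{-5/2}$, inequality \eqref{amp} gives $w(L,\delta)\ge w_L-L^{-1/2}$. For larger $\delta$, \eqref{crude} gives $V(L,\delta)\ge cL^{-5/2}$.

We can now find the limit of $V$:
\begin{equation}\label{lim}
1-V(J,\delta)\to e^{-\kappa_0u}\qquad\text{as }J\to\infty,\ \delta J\to u\in(0,\infty).
\end{equation}
The upper bound follows from \eqref{rec} and \eqref{A}. For the lower bound let $L_1=\lfloor J^{2/3}\rfloor$. By \eqref{amp}, $w(L_1,\delta)\le w_{L_1}+(\delta L_1^2)^{-1}=\kappa_0+o(1)$. Since $\delta L_1\to0$, \eqref{mult} and \eqref{crude} give
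$$
1-V(J,\delta)\ge(1-V(L_1,\delta))^{J/L_1}(1-\delta L_1)\ge e^{-\kappa_0u}-o(1).
$$

\begin{Th}\label{T1}
Let $X\sim S$ and $X'\sim e^{\delta_n}S$, where $\delta_n\ln n\to u\in(0,\infty)$. Put $\pi_n=n^{-1}\#\{1\le t\le n:X_t=X'_t\}$. For every sequence of couplings and every $\eta>0$,
$$
\Prob(\pi_n>e^{-\kappa u}+\eta)\to0 .
$$
For some sequence of couplings, $\pi_n\to e^{-\kappa u}$ in probability.
\end{Th}

\begin{proof}
Take $J=\lfloor\log_2n\rfloor$, so that $\kappa_0\delta_nJ\to\kappa u$. The first assertion follows from Lemma \ref{L3}, \eqref{mom} and \eqref{A}.

For the second, put $M=\lfloor\sqrt J\rfloor$ and choose $h=2^j\in(n/(2M),n/M]$. Call the values at the multiples of $h$ the \emph{skeleton}. Only $O(M)$ of them are needed, so by (F1) the two skeletons can be made equal with probability tending to one. Fill the intervals between them by linear interpolation plus independent optimal couplings of $B^j$ and $e^{\delta_n}B^j$. There are at least $M$ intervals, and $j/J\to1$. By \eqref{lim} and Chebyshev's inequality, $\pi_n\ge e^{-\kappa u}-o_P(1)$.
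\end{proof}

\subsection{Minimax estimator of the scale}

We return to \eqref{ar}--\eqref{cont}.

{\bf Condition (i).} A sequence $m=m_n$ is given, with $2\le m\le n$ and $m\to\infty$.

{\bf Condition (ii).} We have $1-\beta_1z-\dots-\beta_pz^p=(1-rz)b(z)$, where $1-1/m\le r\le1$ and the polynomial $b$ has no zeros in $|z|<1+1/\Lambda$. If $r<1$, the series is the stationary solution. If $r=1$, it is a solution with stationary increments.

{\bf Condition (iii).} We have $\E|\e_1|^3\le\Lambda\theta^3$, and the \emph{long-run scale} $\sigma=\theta/b(1)$ lies in $[1/\Lambda,\Lambda]$.

For $p=1$ we have $\sigma=\theta$. For an exact unit root one may take $m=n$. Put
$$
\Delta(\gamma)=\frac1{2\kappa}\ln\frac1{1-2\gamma}.
$$

\begin{Th}\label{T2}
Let Condition (i) hold. Let $\sup$ denote the supremum over all models satisfying Conditions (ii)--(iii) and all their $\gamma$-contaminations.

{\rm(a)} Fix $\bar\gamma<1/2$. There is an estimator $\hat\sigma_n$, depending only on $y$, $m$, $\Lambda$ and $\bar\gamma$, such that for every $\gamma\in[0,\bar\gamma]$ and $\eta>0$
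$$
\sup\Prob\Bigl(\Bigl|\ln\frac{\hat\sigma_n}\sigma\Bigr|>\frac{\Delta(\gamma)+\eta}{\ln m}\Bigr)\to0,\qquad n\to\infty .
$$

{\rm(b)} For every $\gamma\in(0,1/2)$, every $\eta>0$ and all estimators $\tilde\sigma_n$,
$$
\liminf_{n\to\infty}\,\sup\Prob\Bigl(\Bigl|\ln\frac{\tilde\sigma_n}\sigma\Bigr|>\frac{\Delta(\gamma)-\eta}{\ln m}\Bigr)\ge\frac12 .
$$
This remains true if it is known that $G$ is normal, $b\equiv1$, $\nu=0$ and $r=1-1/m$. When $m=n$, the value $r=1$ may be used instead.
\end{Th}

\begin{proof}
\emph{Step 1: moment bounds.} Put $J=\lfloor\log_2m\rfloor$ and use \eqref{std}. Let $W$ be the walk with steps $\e_t/\theta$. Let $u_t=ru_{t-1}+\e_t/\theta$ be stationary if $r<1$, and let $u=W$ if $r=1$. As in \cite{BN}, write $1/b(z)=1/b(1)+(1-z)b_*(z)$. The coefficients of $b_*$ have absolute sum at most $C$, and $\E(u_t-u_{t-1})^2\le2$. Hence
$$
v_t=\mu_0+\mu t+\sigma u_t+\zeta_t,\qquad\E\zeta_t^2\le C,
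$$
where $\mu_0$ and $\mu$ do not depend on $t$.

For every interval $I$ of $\ell$ points,
\begin{equation}\label{range}
\E\bigl(\max_I(v_t-\mu t)-\min_I(v_t-\mu t)\bigr)\le C\sqrt\ell .
\end{equation}
To check this, take $I=\{1,\dots,\ell\}$. We have $\max_I\zeta_t^2\le\sum_I\zeta_t^2$. Summation by parts gives $|u_t-r^tu_0|\le2\max_I|W_i-W_0|$, to which Doob's inequality applies. Finally, for $r<1$ we have $1-r^t\le\sqrt{\ell(1-r)}$ and $\E u_0^2\le(1-r)^{-1}$.

Next, for large $J$, any $g$ from Lemma \ref{L2} and any $k\in\cK$,
\begin{equation}\label{dev}
\E R_k(v,\sigma)\le C\tau .
\end{equation}
Indeed, \eqref{lip} gives $\E|g(X)-g(X')|\le4\tau^{-1}\max_i\E|X_i-X'_i|$. The increments of $u$ and $W$ differ by $(1-r)u_{t-1}$, whose mean absolute value is at most $m^{-1/2}$. Since $g$ ignores linear sequences,
$$
\E|g_{k,t}(v)-g_{k,t}(\sigma W)|\le C\tau^{-1}2^{-k/2}\bigl(2^{k+L}m^{-1/2}+1\bigr)\le C\tau^{-1}2^{L-\sqrt J/2}\le\tau .
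$$
Applying (F3) to each of the $2^L$ increments gives, in the same way, $|\E g_{k,t}(\sigma W)-\E g(\sigma S)|\le\tau$. The variance bound behind \eqref{mom} used only the independence of increments, so it holds for $W$. This proves \eqref{dev}.

\emph{Step 2: typical paths.} Let $\Sigma=\{\exp(i/J^3):i\in\mathbb Z\}\cap[1/\Lambda,\Lambda]$. For each ordered pair of distinct points of $\Sigma$ fix a function $g$ as in Lemma \ref{L2}. For $\sigma_1\in\Sigma$ let $\mathcal T(\sigma_1)$ be the set of $x\in\mathbb R^n$ with the following two properties.
\begin{enumerate}
\item $R_k(x,\sigma_1)\le J^{-2}$ for all $k\in\cK$ and all these functions $g$.
\item For some slope $\mu$, the sequence $\bar x_t=x_t-\mu t$ has range at most $J^2\sqrt n$, and $O_j(\bar x)\le J^2$ for all $j\le J'$.
\end{enumerate}
Choose $\sigma_*\in\Sigma$ with $|\ln(\sigma_*/\sigma)|\le J^{-3}$. By \eqref{cty}, $R_k(v,\sigma_*)\le R_k(v,\sigma)+J^{-2}/2$ for large $J$. There are at most $CJ^7$ pairs $(k,g)$. Markov's inequality, \eqref{range} and \eqref{dev} give
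\begin{equation}\label{typ}
\Prob(v\notin\mathcal T(\sigma_*))\le CJ^9\tau+C/J\le C/J .
\end{equation}

\emph{Step 3: the estimator.} Let $\hat\gamma(\sigma_1)$ be the least fraction of the coordinates of $y$ that must be changed to reach $\mathcal T(\sigma_1)$. It is Borel, since $\mathcal T(\sigma_1)$ is a countable union of compact sets. Put $\hat\Sigma=\{\sigma_1\in\Sigma:\hat\gamma(\sigma_1)\le\bar\gamma\}$. Define $\hat\sigma_n$ as the minimizer over $a>0$ of
\begin{equation}\label{est}
\max_{\sigma_1\in\hat\Sigma}\bigl\{|\ln(a/\sigma_1)|\ln m-\Delta(\hat\gamma(\sigma_1))\bigr\},
\end{equation}
and put $\hat\sigma_n=1$ if $\hat\Sigma$ is empty. In the rest of this step, constants may depend on $\bar\gamma$, and the $o(1)$ terms are nonrandom and uniform.

Take distinct $\sigma_1,\sigma_2\in\hat\Sigma$ and write $\gamma_i=\hat\gamma(\sigma_i)$. There are $x\in\mathcal T(\sigma_1)$ and $x'\in\mathcal T(\sigma_2)$ that agree in at least $(1-\gamma_1-\gamma_2)n$ places. Two of these places are at least $cn$ apart. By property 2, the slopes of $x$ and $x'$ differ by at most $CJ^2n^{-1/2}$, and so $O_j(x-x')\le CJ^2$. Thus $\sum_ke_k\le C/J$, and Lemma \ref{L3} gives $1-\gamma_1-\gamma_2\le e^{-A}+o(1)$. In particular $A$ is bounded. By \eqref{A} and the convexity of $\Delta$,
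$$
|\ln(\sigma_1/\sigma_2)|\ln m\le\frac1\kappa\ln\frac1{1-\gamma_1-\gamma_2}+o(1)\le\Delta(\gamma_1)+\Delta(\gamma_2)+o(1).
$$
Finitely many intervals that intersect pairwise have a common point. Hence the minimum of \eqref{est} is at most $o(1)$. If $v\in\mathcal T(\sigma_*)$, then $\hat\gamma(\sigma_*)\le\gamma$, and therefore $|\ln(\hat\sigma_n/\sigma_*)|\ln m\le\Delta(\gamma)+o(1)$. With \eqref{typ} this proves (a).

\emph{Step 4: the lower bound.} Choose a positive $u_*$ with $2\Delta(\gamma)-2\eta<u_*<2\Delta(\gamma)$. Then $1-e^{-\kappa u_*}<2\gamma$. Consider the Gaussian AR(1) series with $\theta=1$ and $\theta=e^\delta$, where $\delta=u_*/\ln m$. It is enough to couple them so that they agree on a fraction at least $e^{-\kappa u_*}-o_P(1)$ of the sample. By (F4) they then have contaminations that coincide with probability tending to one. On that event any estimator of $\ln\sigma$ errs by at least $\delta/2$ for one of them.

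For $r=1$ and $m=n$ the coupling is given by Theorem \ref{T1}. Let $r=1-1/m$. Put $M=\lfloor\sqrt J\rfloor$ and choose $h=2^j\in(m/(2M),m/M]$. The skeletons $(v_{ih})_i$ are stationary Gaussian AR(1) series with coefficient $r^h\le e^{-1/(2M)}$. Cut them into stretches of $M^3$ terms, and couple the first stretches maximally. In each later stretch, couple maximally the conditional laws, given the past, of all terms except the first $M^2$. Then draw those $M^2$ terms from their own conditional laws.

The laws being coupled are on average within $Ce^{-M/2}$ of the stationary ones in TV. By (F1), the two stationary laws are within $\delta M^{3/2}\to0$ of each other. So the skeletons disagree on a fraction $o_P(1)$ of their terms. Fill the intervals with coupled random walk bridges, as in Theorem \ref{T1}. The resulting paths agree on a fraction at least $e^{-\kappa u_*}-o_P(1)$.

It remains to replace the random walk bridges by autoregressive ones. Compare $h$ steps of the stationary autoregression with $h$ steps of a random walk having the same initial law and the same $\theta$. The Kullback--Leibler divergence is $h(1-r)^2\E v_0^2/(2\theta^2)\le h/m\le1/M$. By Pinsker's inequality and (F2), each bridge can be coupled, given the skeleton, with the correct one, with mean failure probability $O(M^{-1/2})$. Do this independently in every interval. It changes $o_P(n)$ values, and by the Markov property both series now have the required laws.
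\end{proof}

\subsection{The hypothesis $\bm H_\Phi$ and other functionals of $G$}

In this subsection $v_t=\e_1+\dots+\e_t$. Let $\mathcal G$ be the class of laws with a density, mean zero and a finite third absolute moment. Call $T\colon\mathcal G\to\mathbb R$ \emph{$\gamma$-estimable} if some estimators converge to $T(G)$ in probability for every $G\in\mathcal G$ and every sequence of $\gamma$-contaminations.

\begin{Th}\label{T3}
Let $0<\gamma<1/2$.

{\rm(a)} If $T$ is $\gamma$-estimable, then $T(G)=T(H)$ for all $G,H\in\mathcal G$ with equal variances.

{\rm(b)} Let $H\in\mathcal G$ and $\theta_0>0$. There is $\rho_0>0$ with the following property. Suppose that a test of $\bm H_\Phi$ has asymptotic level at most $\alpha$ for every $\theta$ and all $\gamma$-contaminations. Then for every fixed $\rho\le\rho_0$, its asymptotic power against \eqref{mix} is at most $\alpha$ under some $\gamma$-contaminations.
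\end{Th}

\begin{proof}
Fix $G,H\in\mathcal G$; constants may depend on them. For $\rho\le1/2$ let $G_\rho=(1-\rho)G+\rho H$, and let $G^*_\rho$ be $G$ rescaled to the variance of $G_\rho$. Let $t_k(\rho)$ be the TV distance between their $2^k$-fold convolutions. Since $G$ has a density, $t_k(\rho)\le2^kt_0(\rho)\to0$ as $\rho\to0$. We claim that also
\begin{equation}\label{clt}
t_k(\rho)\le C2^{-k/2}\qquad\text{uniformly in }\rho\le1/2 .
\end{equation}

By \cite{SM}, the $\ell$-fold convolution of a law in $\mathcal G$ is within $O(\ell^{-1/2})$ in TV of the centred normal law with the same variance. This covers $G^*_\rho$. For $G_\rho$, condition on the number $i$ of the $\ell$ steps that are drawn from $H$. We have $i\le2\ell/3$ except with probability $O(1/\ell)$. Replace the sum of the $G$-steps by a normal variable, at cost $O(\ell^{-1/2})$. Its standard deviation is of order $\sqrt\ell$. So by (F3) the sum of the $H$-steps can be replaced by a normal variable at the same cost. The resulting normal law is within $C|i-\rho\ell|/\ell$ of the required one. Averaging over $i$ proves \eqref{clt}.

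By dominated convergence, $4\sum_kt_k(\rho)<\gamma$ for all small $\rho$. Consider $2^J$ steps of the walks with laws $G_\rho$ and $G^*_\rho$. Couple their endpoints maximally and continue by bisection. By (F2), $p_I\le4t_{k-1}(\rho)$ when $|I|=2^k$. So
$$
\E\,d\le t_J(\rho)+4\sum_{k<J}t_k(\rho)<\gamma .
$$
Choose $2^J$ of order $n^{3/4}$ and join $O(n^{1/4})$ independent copies of this coupling. By \eqref{clt}, all endpoints agree except with probability $O(n^{-1/8})$. By Chebyshev's inequality, the walks differ in at most $2\lfloor\gamma n\rfloor$ places with probability tending to one. By (F4), they have contaminations that coincide with probability tending to one.

For $G=\Phi(\cdot/\theta_0)$ the law $G^*_\rho$ is normal, which proves (b). If $G$ and $H$ have equal variances, then $G_\rho^*=G$, so $T(G_\rho)=T(G)$ for small $\rho$. Apply this at every point of the segment joining $G$ to $H$, in both directions. Then $T$ is locally constant on the segment, hence constant. This proves (a).
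\end{proof}

Suppose that the variance of $H$ differs from $\theta_0^2$. Theorem \ref{T2} then gives a consistent test of the \emph{simple} hypothesis $G=\Phi(\cdot/\theta_0)$ against \eqref{mix}, for every fixed $\rho>0$ and $\gamma<1/2$. For such $H$, the failure in part (b) is due to the unknown scale.

\subsection{Small fractions of outliers}

For the Gaussian random walk we can also let $\gamma$ depend on $n$. This includes the intensity $n^{-1/2}$ of \cite{B1,B2}. Put
$$
\delta_n(\gamma)=\frac1{\sqrt n}+\frac\gamma{\ln(e+n\gamma^2)} .
$$

\begin{Th}\label{T4}
Let $v_t=\nu t+\theta S_t$ with unknown $\nu$. Consider testing $\theta=\theta_0$ against $\theta=\theta_0e^\delta$, $\delta>0$, under $\gamma$-contamination. There are absolute constants $c_0,C_0>0$ such that the following holds whenever $\gamma+n^{-1/2}\le c_0$. The least possible sum of the two worst-case error probabilities is at least $0.9$ if $\delta\le c_0\delta_n(\gamma)$, and at most $0.1$ if $\delta\ge C_0\delta_n(\gamma)$.
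\end{Th}

\begin{proof}
Put $\lambda=\log_2(2+n\gamma^2)$ and $\omega=\gamma+n^{-1/2}$. Both $(2^\lambda/n)^{1/2}$ and $\lambda\delta_n(\gamma)$ lie between $c\omega$ and $C\omega$.

Let $\delta\le c_0\delta_n(\gamma)$ and take $\nu=0$. If $n\gamma^2<1$, the uncontaminated laws are within $2c_0$ in TV by (F1). Otherwise use skeletons with spacing $2^{\lfloor\lambda\rfloor}$. They have at most $C\gamma^{-2}$ steps, so they can be made equal except with probability $C\delta/\gamma\le Cc_0$. By \eqref{crude}, the bridges can be coupled with at most $2n\delta\lambda\le Cc_0\gamma n$ differences on average. Markov's inequality and (F4) give the first assertion.

Let $\delta\ge C_0\delta_n(\gamma)$. By \eqref{lim} and \eqref{crude}, $c_1=\inf_JV(J,1/J)>0$. By \eqref{amp}, $V(J,\delta)\ge c_1\delta J/2$ when $\delta J\le c_1/2$. Take $J=\max(1,\lfloor\min(\lambda,c_1/(2\delta))\rfloor)$ and $K=2^J$. Using \eqref{crude} if $\delta>c_1/2$, we get $V(J,\delta)\ge c\min(\delta\lambda,1)$.

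Choose $f$ attaining at least half the supremum in \eqref{dual}, and average $f(\br(y_t,\dots,y_{t+K}))$ over $1\le t\le n-K$. One altered observation changes the sum by at most $4$. Since $K\le n/2$, the outliers move the average by at most $8\gamma$. Without outliers its standard deviation is at most $C\sqrt{K/n}\le C\omega$, and its two means differ by at least $c\min(C_0\omega,1)$. Compare the average with the midpoint of these means. For large $C_0$ and small $c_0$, Chebyshev's inequality gives the second assertion.
\end{proof}

Qualitative robustness, as in \cite{B2}, says that the effect of outliers is small when their intensity is small. Under Conditions (i)--(iii) the scale has a stronger property: the effect tends to zero with $n$ for every fixed $\gamma<1/2$, uniformly over the outliers. The bound $1/2$ cannot be raised, since by (F4) any two samples of even length have a common $1/2$-contamination.

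\end{document}
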